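\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath,graphicx,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\rcost}{\mathsf{cost}^{\mathrm{reg}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
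\newcommand{\0}{\mathbf{0}}
\newcommand{\fw}{\textnormal{\texttt{FW}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{arg\,min}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Integral Test for the Linear Best-Iterate Rates of the\\ Open-Loop Frank-Wolfe Algorithm under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wirth, Pe\~na, and Pokutta observed that under the strong $(M,1)$-growth property, none of the Frank-Wolfe step-sizes $\eta_t=\frac{\ell}{t+\ell}$ is best. They proposed a log-adaptive open-loop step-size whose error decays faster than every power of $t$. We determine how much further an open-loop sequence can go without knowing $M$, in the worst case over all dimensions.

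Let $\psi\ge1$ be non-decreasing. There is a single sequence that, for every $M$ and as $\epsilon\to0$, produces an iterate of relative Frank-Wolfe gap at most $\epsilon$ within $\cO(M\psi(M)\log\frac1\epsilon)$ iterations if and only if $\int_1^\infty\frac{dM}{M\psi(M)}<\infty$. For {\em regular} instances, whose oracle map can be linearized at the optimizer, the same test decides whether $\cO(\sqrt M\psi(M)\log\frac1\epsilon)$ iterations suffice. Exact line-search can need $\Omega(M\log\frac1\epsilon)$ iterations on regular instances.

It follows that no open-loop sequence has an optimal dependence on $M$. We also show that a linear rate for every $M$ is impossible with non-increasing step-sizes, and impossible for the last iterate of any sequence. The hard instances depend on the sequence and the horizon, and they do not rely on ties in the oracle.
\end{abstract}

\section{Introduction}

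Let $\cC\subseteq\R^n$ be compact and convex and let $f$ be convex and differentiable on a neighborhood of $\cC$. The \emph{Frank-Wolfe algorithm} (\fw) \cite{frank1956,levitin1966}, stated as Algorithm~\ref{alg:fw}, solves
\begin{equation}\label{eq.opt}\tag{OPT}
\min_{\xx\in\cC}f(\xx)
\end{equation}
with one gradient and one call to a \emph{linear minimization oracle} (LMO) per iteration. Its step-sizes are \emph{open-loop} \cite{dunn1978} if the whole sequence $\eta=(\eta_t)_{t\in\N}\in[0,1]^\N$ is fixed before the instance is seen.

\begin{algorithm}[t]
\caption{Frank-Wolfe algorithm (\fw)}\label{alg:fw}
\begin{algorithmic}
\State{\bf Input:} $\xx^{(0)}\in\cC$ and step-sizes $\eta_t\in[0,1]$.
\For{$t=0,1,\ldots$}
\State choose $\vv^{(t)}\in\argmin_{\vv\in\cC}\ip{\nabla f(\xx^{(t)})}{\vv}$
\State $\xx^{(t+1)}\gets(1-\eta_t)\xx^{(t)}+\eta_t\vv^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

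We work under the strong $(M,1)$-growth property \cite{pena2023,wirth2025affine}, recalled in~\eqref{eq.growth}. It holds, for example, when $\cC$ is strongly convex and $\nabla f$ is Lipschitz and bounded away from zero. In this setting, line-search needs $\cO(M\log\frac1\epsilon)$ iterations to reach accuracy $\epsilon$ \cite{pena2023}. The step-size $\frac{\ell}{t+\ell}$ has error $\cO(t^{-\ell})$ \cite{wirth2025affine}, which improves on the earlier bound in \cite{wirth2023}. Since this rate gets better with every increase of $\ell$, Wirth, Pe\~na, and Pokutta \cite{wirth2025adaptive} looked for an optimal default. They analyzed non-increasing step-sizes $\eta_t=\frac{g(t)}{t+g(t)}$ with non-decreasing $g$. Their recommendation is the \emph{log-adaptive} choice $g(t)=2+\log(t+1)$, whose error decays faster than every power of $t$.

The goal of this paper is to find the limit of that search. We admit every open-loop sequence and use the usual stopping rule, which ends the run once the Frank-Wolfe gap is small. The \emph{cost} of a sequence is the worst-case number of iterations per unit of $\log\frac1\epsilon$, in the limit $\epsilon\to0$. It is a function of $M$, and a finite cost means that the best iterate converges linearly. Our contributions, summarized in Table~\ref{table:results}, are the following.

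\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}lccl@{}}
\toprule
Step-size & Strong $(M,1)$ & Strong $(M,1)$, regular & Reference\\
\midrule
Fixed-$\ell$, log-adaptive, any non-increasing & $\infty$ & $\infty$ & Corollary~\ref{cor:limits}\\
Line-search & $\Theta(M)$ & $\Theta(M)$ & \cite{pena2023}, Proposition~\ref{prop:ls}\\
Best open-loop sequence for known $M$ & $\Theta(M)$ & $\Theta(\sqrt M)$ & Theorem~\ref{thm:main}\\
One sequence for all $M$: possible & $\cO(M\log M(\log\log M)^2)$ & $\cO(\sqrt M\log M(\log\log M)^2)$ & Theorem~\ref{thm:main}\\
One sequence for all $M$: impossible & $\cO(M\log M\log\log M)$ & $\cO(\sqrt M\log M\log\log M)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}}
\caption{Cost of \fw{} for large $M$, as defined in~\eqref{eq.cost}. The worst case is taken over all dimensions. Regular instances are those of Definition~\ref{def:regular}.}
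\label{table:results}
\end{table}

\begin{enumerate}
\item \textbf{Lower bounds for all open-loop sequences:} Every sequence satisfies
\[
\int_{256}^\infty\frac{dM}{\cost_\eta(M)}\le256
\qquad\text{and}\qquad
\int_{256}^\infty\frac{dM}{\sqrt M\,\rcost_\eta(M)}\le10240.
\]
Here $\cost_\eta$ refers to all instances with strong $(M,1)$-growth and $\rcost_\eta$ to the regular ones. Regular instances include the regression and collaborative filtering problems of \cite{wirth2025adaptive} under the conditions listed in Section~\ref{sec.examples}.

\item \textbf{Matching sequences:} These inequalities are the only obstruction. For non-decreasing $\psi\ge1$ with $\int_1^\infty\frac{dM}{M\psi(M)}<\infty$, one explicit sequence has cost $\cO(M\psi(M))$ in general and $\cO(\sqrt M\psi(M))$ on regular instances. On the latter, a rule with no feedback and no problem parameters thus improves the worst-case cost of exact line-search almost quadratically.

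\item \textbf{No optimal default:} For every sequence there is another whose costs are smaller by a factor that tends to infinity with $M$. Moreover, linear convergence for all $M$ requires giving up both monotone step-sizes and a guarantee at every iterate.
\end{enumerate}

Recent lower bounds for \fw{} and LMO methods on strongly or uniformly convex sets \cite{grimmer2026,halbey2026a,halbey2026b}, and for prescribed schedules on polytopes \cite{harks2026}, concern sublinear rates. For gradient descent, acceleration by predetermined step-sizes and its limits are studied in \cite{altschuler2025,jeong2026,ma2026,tsai2026}, with a known smoothness constant. We are not aware of earlier results on which linear rates one open-loop \fw{} sequence can attain for all $M$ at once.

Our upper bounds combine known tools. Chebyshev step-sizes go back at least to Young \cite{young1953}, and their stable ordering is due to Lebedev and Finogenov \cite{lebedev1971}. Agarwal et al.\ \cite{agarwal2021} prove sharper stability bounds than we need and note that these steps beat line-search on unconstrained quadratics. Wadayama and Takabe \cite{wadayama2020} apply them locally to nonlinear fixed-point iterations with known spectral bounds. Sharing time among guesses of a parameter, at a logarithmic price, is familiar from unbounded search and restarts \cite{bentley1976,luby1993,roulet2020}. Our lower bounds use the duality between \fw{} and the subgradient method \cite{bach2015} and the classical device of fresh coordinates \cite{nemirovski1983}. Their main difficulty is that $\cC$ is bounded. A step that is far too long does only bounded harm, so an analysis of linear dynamics does not suffice.

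Section~\ref{sec.blueprint} states the main theorem and sets up the tools common to both settings. Sections~\ref{sec.strong} and~\ref{sec.regular} prove the bounds for general and regular instances, and Section~\ref{sec.consequences} draws the consequences. Section~\ref{sec.examples} gives examples.

\section{Framework and General Blueprint}\label{sec.blueprint}

\subsection{Preliminaries}

Norms are Euclidean unless stated otherwise. For $\xx\in\cC$, let $V(\xx):=\argmin_{\vv\in\cC}\ip{\nabla f(\xx)}{\vv}$. For $\vv\in V(\xx)$, let
\[
\gap(\xx):=\ip{\nabla f(\xx)}{\xx-\vv},\qquad
\subopt(\xx):=f(\xx)-\min_\cC f,\qquad
\Delta:=\max_\cC f-\min_\cC f.
\]
Convexity gives $\subopt\le\gap$. We write $\gap_t$ and $\subopt_t$ for the values at $\xx^{(t)}$, and $D_f(\yy,\xx):=f(\yy)-f(\xx)-\ip{\nabla f(\xx)}{\yy-\xx}$. The pair $(\cC,f)$ has the \emph{strong $(M,1)$-growth property} if
\begin{equation}\label{eq.growth}
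D_f(\xx+\eta(\vv-\xx),\xx)\le\frac{M\eta^2}{2}\gap(\xx)\qquad\text{for all }\xx\in\cC,\ \vv\in V(\xx),\ \eta\in[0,1].
\end{equation}
For $M\ge1$, let $\cP(M)$ be the class of all such pairs with $\Delta>0$, in all dimensions. If $K\ge M$, then~\eqref{eq.growth} shows that a step of size $1/K$ lowers $f$ by at least $\gap(\xx)/(2K)$. Hence
\begin{equation}\label{eq.safe}
\subopt\Big(\xx+\frac{\vv-\xx}{K}\Big)\le e^{-1/(2K)}\subopt(\xx)
\qquad\text{and}\qquad
\gap(\xx)\le2K\,\subopt(\xx).
\end{equation}

\begin{definition}[Regular instances]\label{def:regular}
For $B\ge1$, the class $\cP(M,B)$ consists of the pairs in $\cP(M)$ with the following property. There are a minimizer $\xx^*$, an inner product with norm $\|\cdot\|_\circ$, and a linear map $J$, self-adjoint for this inner product and with spectrum in $[0,M]$, such that for all $\xx\in\cC$ and $\vv\in V(\xx)$:
\begin{enumerate}
\item[R1.] $\|\vv-\xx^*+J(\xx-\xx^*)\|_\circ\le B\|\xx-\xx^*\|_\circ^2$.
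\item[R2.] $\|\xx-\xx^*\|_\circ^2\le\subopt(\xx)/\Delta\le B\|\xx-\xx^*\|_\circ$.
\end{enumerate}
A pair is \emph{regular} if it lies in some $\cP(M,B)$.
\end{definition}

The definition is affine-invariant. Proposition~\ref{prop:regular} derives it from local smoothness of $f$ and of the support function of $\cC$.

For a sequence $\eta$ and a class $\cP$, let $N_\eta(\cP,\epsilon)$ be the supremum of $\inf\{t:\gap_t\le\epsilon\Delta\}$ over all instances in $\cP$, starting points, and LMO answers. Define
\begin{equation}\label{eq.cost}
\cost_\eta(M):=\limsup_{\epsilon\downarrow0}\frac{N_\eta(\cP(M),\epsilon)}{\log(1/\epsilon)},\qquad
\rcost_\eta(M):=\sup_{B\ge1}\,\limsup_{\epsilon\downarrow0}\frac{N_\eta(\cP(M,B),\epsilon)}{\log(1/\epsilon)}.
\end{equation}
Both are non-decreasing in $M$ and may be infinite, and $\rcost_\eta\le\cost_\eta$. The following is our main result.

\begin{theorem}[Integral test]\label{thm:main}
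Let $\psi\colon[1,\infty[\,\to[1,\infty[$ be non-decreasing. The following are equivalent, where $\cO(\cdot)$ refers to $M\to\infty$:
\begin{enumerate}
\item[(a)] $\int_1^\infty\frac{dM}{M\psi(M)}<\infty$.
\item[(b)] Some sequence $\eta$ satisfies $\cost_\eta(M)=\cO(M\psi(M))$.
\item[(c)] Some sequence $\eta$ satisfies $\rcost_\eta(M)=\cO(\sqrt M\psi(M))$.
\end{enumerate}
If they hold, one sequence satisfies both (b) and (c). When the sequence may depend on $M$, the best costs are $\inf_\eta\cost_\eta(M)=\Theta(M)$ and $\inf_\eta\rcost_\eta(M)=\Theta(\sqrt M)$.
\end{theorem}

\subsection{Blueprint for the upper bounds}

Let $\cT_m$ be the Chebyshev polynomial of degree $m$. Starting from $Z_0:=(0)$, form the list $Z_{j+1}$ by replacing each entry $c$ of $Z_j$ with the two solutions $\mp\sqrt{(1+c)/2}$ of $\cT_2(z)=c$. Since $\cT_{2m}=\cT_m\circ\cT_2$, the list $Z_j$ consists of the zeros of $\cT_{2^j}$. For $j\ge1$ and $K=4^j$, a \emph{$j$-cycle} is the list of $2^j$ step-sizes
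\[
\frac{2}{2+K(1-c)}\in\,]0,1[,\qquad c\in Z_j,
\]
in the order of $Z_j$. For $b\in\N$, a \emph{$(j,b)$-run} consists of $b$ steps of size $1/K$ followed by $\lfloor b/2^j\rfloor$ $j$-cycles. Its length is at most $2b$.

Let $w_1,w_2,\ldots\ge0$ satisfy $0<\sum_jw_j\le1$. The \emph{multiscale sequence with weights $w$} is the concatenation of epochs $k=0,1,\ldots$, where epoch $k$ consists of a $(j,\lfloor w_j2^k\rfloor)$-run for each $j\ge1$ in turn. Only finitely many runs of an epoch are nonempty, and epoch $k$ ends by iteration $2^{k+2}$. Taking the least $k$ with $w_j2^k\ge b$ shows that for $w_j>0$ and $b\in\N_{\ge1}$,
\begin{equation}\label{eq.schedule}
\text{some $(j,b')$-run with $b'\ge b$ is complete by iteration $8b/w_j$.}
\end{equation}
Whatever the earlier steps did, every run starts with $\subopt\le\Delta$.

\subsection{Blueprint for the lower bounds}

We measure a sequence by the total size of its short steps. For $a>0$, let
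\[
S_T(a):=\sum_{t<T:\ \eta_t\le a}\eta_t,\qquad \bar S(a):=\liminf_{T\to\infty}\frac{S_T(a)}{T}\le a.
\]
Both lower bounds have three ingredients.
\begin{enumerate}
\item \emph{Budget inequality.} A step $\eta_t>0$ contributes to $S_T(a/M)$ exactly when $M\le a/\eta_t$. Thus $\int_0^\infty S_T(a/M)\,dM\le aT$, and Fatou's lemma gives
\begin{equation}\label{eq.budget}
\int_0^\infty\bar S(a/M)\,dM\le a.
\end{equation}
\item \emph{Transfer to costs.} Suppose that for every $T$, some run of \fw{} on an instance in $\cP$ has $\min_{t\le T}\subopt_t\ge\Delta\exp(-L\,S_T(a)-o(T))$. Then
\begin{equation}\label{eq.transfer}
\limsup_{\epsilon\downarrow0}\frac{N_\eta(\cP,\epsilon)}{\log(1/\epsilon)}\ge\frac{1}{L\,\bar S(a)},
\end{equation}
with $1/0=\infty$. Indeed, if $\theta$ exceeds the left-hand side, then $N_\eta(\cP,e^{-T/\theta})\le T$ for all large $T$, and so $T/\theta\le L\,S_T(a)+o(T)$.
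\item \emph{Hard instances} as in the previous item, with $a$ of order $1/M$.
\end{enumerate}
The next lemma reduces the third ingredient to the construction of a subgradient trajectory. It also removes all ties from the LMO.

\begin{lemma}[Lifting]\label{lem:lift}
Let $M\ge256$ and let $\phi\colon\R^d\to\R$ be convex with $\phi\ge\phi(\0)=0$. Suppose that all $\uu\in\R^d$ and $\bg\in\partial\phi(\uu)$ satisfy
\begin{equation}\label{eq.H}
\|\bg\|\le\frac{M+\|\uu\|}{2}\qquad\text{and}\qquad\|\uu+\bg\|^2\le8\|\uu\|^2+M\phi(\uu).
\end{equation}
Let $\|\uu_0\|=1$ and
\begin{equation}\label{eq.traj}
\uu_{t+1}=(1-\eta_t)\uu_t-\eta_t\bg_t
\end{equation}
with $\bg_t\in\partial\phi(\uu_t)$ for $t<T$. Then there are $(\cC,f)\in\cP(M)$ and $\xx^{(0)}\in\cC\subseteq\R^{d+2}$ such that the LMO has a unique answer in every iteration $t<T$ with $\eta_t>0$, and
\[
\subopt_t\ge\frac{\Delta\|\uu_t\|^2}{3M^2}\qquad\text{for all }t\le T.
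\]
If in addition $\phi(\uu)=\frac12\ip{\uu}{A\uu}$ for $\|\uu\|<\frac12$, where $0\prec A\preceq MI$, then $(\cC,f)\in\cP(M,96M^4)$.
\end{lemma}

\begin{proof}
We refer to the additional hypothesis as the quadratic case.

\emph{Step 1: separating the iterates.} Choose $a\in\,]0,\frac12[$ with $\eta_t(1+a)\ne1$ for all $t<T$. Let $\omega_0:=1$ and $\omega_{t+1}:=(1-\eta_t(1+a))\omega_t$. Then $\omega_t\ne0$, and $|\omega_t|<|\omega_s|$ whenever $s<t$ and $\eta_s>0$. Set
\[
\hat\phi(\uu,\omega):=\phi(\uu)+\frac a2\omega^2,\qquad\zz_t:=(\uu_t,\omega_t),\qquad\hat\bg_t:=(\bg_t,a\omega_t)\in\partial\hat\phi(\zz_t).
\]
These again satisfy~\eqref{eq.H} and~\eqref{eq.traj}. By induction, $\|\zz_t\|,\|\hat\bg_t\|\le M$. In the quadratic case, $\hat\phi$ is quadratic for $\|\zz\|<\frac12$, with Hessian $\hat A:=\operatorname{diag}(A,a)$.

\emph{Step 2: removing ties.} Let $L_t(\zz):=\hat\phi(\zz_t)+\ip{\hat\bg_t}{\zz-\zz_t}$. Let $E$ be the set of $t<T$ such that $\eta_t>0$ and $\hat\phi$ is not differentiable at $\zz_t$. For small $\nu>0$, let
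\[
\Phi:=\max\Big\{\hat\phi,\ \max_{t\in E}L_t+\nu\Big\}.
\]
If $s\ne t$ and $\eta_s,\eta_t>0$, then $\hat\phi(\zz_t)-L_s(\zz_t)\ge\frac a2(\omega_t-\omega_s)^2>0$. Hence, for small $\nu$, the function $\Phi$ is differentiable at $\zz_t$ with gradient $\hat\bg_t$ whenever $t<T$ and $\eta_t>0$.

Fix $t\in E$ and a point $\zz$ with $L_t(\zz)=\hat\phi(\zz)$. Then $\hat\bg_t\in\partial\hat\phi(\zz)$, so the last coordinate of $\zz$ is $\omega_t\ne0$. By~\eqref{eq.H},
\begin{equation}\label{eq.strict}
\|\zz+\hat\bg_t\|^2<M(\|\zz\|^2+\hat\phi(\zz)).
\end{equation}
In the quadratic case we also have $\|\zz\|>\frac14$. Otherwise $\zz\ne\zz_t$ and $\hat\phi$ would be affine on $[\zz,\zz_t]$, contradicting $\hat A\succ0$. Both conditions are open. By compactness, for small $\nu$ they hold at all $\zz$ with $\|\zz\|\le M$ and $L_t(\zz)+\nu\ge\hat\phi(\zz)$.

Since~\eqref{eq.strict} fails at $\0$, we get $\Phi\ge\Phi(\0)=0$. In the quadratic case, $\Phi=\hat\phi$ for $\|\zz\|\le\frac14$. Subgradients of a maximum are convex combinations of subgradients of the active pieces, so
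\begin{equation}\label{eq.Phi}
\|\bg\|\le M\quad\text{and}\quad\|\zz+\bg\|^2\le M(\|\zz\|^2+\Phi(\zz))\qquad\text{for }\|\zz\|\le M,\ \bg\in\partial\Phi(\zz).
\end{equation}

\emph{Step 3: the instance.} Let $f(\zz,y):=\frac12\|\zz\|^2+y$ and $\xx^{(0)}:=(\zz_0,M^2)$. Let $\cC$ be the convex hull of $\xx^{(0)}$ and the compact set of atoms
\[
\{(-\bg,\Phi^*(\bg)):\ \bg\in\partial\Phi(\zz),\ \|\zz\|\le M\},
\]
where the conjugate satisfies $\Phi^*(\bg)=\ip{\bg}{\zz}-\Phi(\zz)\in[0,M^2]$. Every $(\zz,y)\in\cC$ has $\|\zz\|\le M$ and $0\le y\le M^2$, and $\0\in\cC$. Thus $\xx^*=\0$, $\subopt=f$, and $M^2\le\Delta\le\frac32M^2$.

Let $\xx=(\zz,y)\in\cC$. On an atom, the LMO objective is $\Phi^*(\bg)-\ip{\zz}{\bg}\ge-\Phi(\zz)$, with equality if and only if $\bg\in\partial\Phi(\zz)$. At $\xx^{(0)}$ it is at least $M^2-\sqrt2M>0$. Since $\Phi^*$ is affine on $\partial\Phi(\zz)$, we obtain
\[
V(\xx)=\{(-\bg,\Phi^*(\bg)):\bg\in\partial\Phi(\zz)\},\qquad\gap(\xx)=\|\zz\|^2+y+\Phi(\zz).
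\]
The left-hand side of~\eqref{eq.growth} equals $\frac{\eta^2}2\|\zz+\bg\|^2$, so~\eqref{eq.Phi} gives $(\cC,f)\in\cP(M)$. By Step~2, the first component of $\xx^{(t)}$ is $\zz_t$ and the LMO answers are unique as claimed. Also $\subopt_t\ge\frac12\|\uu_t\|^2\ge\Delta\|\uu_t\|^2/(3M^2)$.

\emph{Step 4: regularity in the quadratic case.} Take $\|\cdot\|_\circ:=\|\cdot\|/(2M^2)$ and $J(\zz,y):=(\hat A\zz,0)$. On $\cC$ we have $\|\xx\|^2\le M^2f(\xx)$ and $f(\xx)\le M\|\xx\|$, which give R2. For $\vv\in V(\xx)$, consider $\vv+J\xx=(\hat A\zz-\bg,\Phi^*(\bg))$. Its Euclidean norm is at most $\frac M2\|\zz\|^2$ if $\|\zz\|<\frac14$, and at most $3M^2\le48M^2\|\zz\|^2$ otherwise. This gives R1 with $B=96M^4$.
\end{proof}

\section{Strong growth setting}\label{sec.strong}

Without regularity, only the constant steps of each run are needed.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eta$ be the multiscale sequence with weights $w$, let $w_j>0$, and let $1\le M\le K=4^j$. Then, for all $\epsilon\in\,]0,1[$,
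\[
N_\eta(\cP(M),\epsilon)\le\frac8{w_j}\Big\lceil2K\log\frac{2K}\epsilon\Big\rceil.
\]
In particular, $\cost_\eta(M)\le16K/w_j$.
\end{theorem}

\begin{proof}
By~\eqref{eq.safe}, the gap after the first $b$ steps of a $(j,b)$-run is at most $2K\Delta e^{-b/(2K)}$. Now apply~\eqref{eq.schedule}.
\end{proof}

Conversely, steps longer than a constant times $1/M$ can be made useless.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eta\in[0,1]^\N$, $M\ge256$, and $T\in\N_{\ge1}$. There are an instance in $\cP(M)$ and a starting point such that, however the LMO breaks ties,
\[
\min_{t\le T}\subopt_t\ge\frac{\Delta}{3M^2}\exp\big(-8S_T(32/M)\big).
\]
In particular, $\cost_\eta(M)\ge M/256$ and $\int_{256}^\infty\frac{dM}{\cost_\eta(M)}\le256$.
\end{theorem}

\begin{proof}
Let $K:=M/8$ and let $\be_0,\ldots,\be_T$ be the standard basis of $\R^{T+1}$. Start at $\uu_0:=\be_0$ and define $\uu_{t+1}$ by~\eqref{eq.traj}, where
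\[
r_t:=\|\uu_t\|,\quad a_t:=\min\{1,r_t\},\quad\hat\uu_t:=\uu_t/r_t,\quad\bn_t:=\hat\uu_t+\sqrt K\be_{t+1},\quad\bg_t:=a_t\bn_t.
\]
Then $\uu_t\in\operatorname{span}(\be_0,\ldots,\be_t)$ and
\[
\uu_{t+1}=\alpha_t\hat\uu_t-\beta_t\sqrt K\be_{t+1},\qquad\beta_t:=\eta_ta_t,\quad\alpha_t:=(1-\eta_t)r_t-\beta_t.
\]
Thus $r_{t+1}^2=\alpha_t^2+K\beta_t^2>0$, and the recursion is well defined. Since $\alpha_t\ge-\beta_t$,
\begin{equation}\label{eq.cos}
-1/\sqrt{1+K}\le\alpha_t/r_{t+1}\le1.
\end{equation}

We claim that $\ip{\bn_s}{\hat\uu_t}\le1$ for all $s<T$ and $t\le T$. For $t\le s$, this inner product equals $\ip{\hat\uu_s}{\hat\uu_t}$. For $t=s+1$, it equals $(\alpha_s-K\beta_s)/r_{s+1}$, which lies in $[-\sqrt{1+K},1]$ because $\|\bn_s\|=\sqrt{1+K}$. Each later iteration multiplies it by a number in the range~\eqref{eq.cos}, which maps $[-\sqrt{1+K},1]$ into itself. This proves the claim.

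Let $H(s):=s^2/2$ for $0\le s\le1$ and $H(s):=s-\frac12$ for $s>1$. Set
\[
G(\uu):=\max\Big\{\|\uu\|,\ \max_{s<T}\ip{\bn_s}{\uu}\Big\},\qquad\phi:=H\circ G.
\]
The claim gives $G(\uu_t)=r_t=\ip{\bn_t}{\uu_t}$, so $\bg_t\in\partial\phi(\uu_t)$. The function $G$ is $\sqrt{1+K}$-Lipschitz and $(H')^2\le\min\{1,2H\}$. Hence every $\bg\in\partial\phi(\uu)$ has $\|\bg\|^2\le(1+K)\min\{1,2\phi(\uu)\}$, which implies~\eqref{eq.H}.

Finally, $\alpha_t\ge(1-2\eta_t)a_t$ yields
\[
r_{t+1}^2\ge a_t^2\big(\max\{1-2\eta_t,0\}^2+K\eta_t^2\big).
\]
There are two cases.
\begin{enumerate}
\item If $\eta_t>4/K=32/M$, the bracket is at least $1-4\eta_t+K\eta_t^2\ge1$, so $a_{t+1}\ge a_t$.
\item If $\eta_t\le32/M\le\frac18$, the bracket is at least $e^{-8\eta_t}$, so $a_{t+1}^2\ge e^{-8\eta_t}a_t^2$.
\end{enumerate}
Therefore $\|\uu_t\|^2\ge\exp(-8S_T(32/M))$ for $t\le T$, and Lemma~\ref{lem:lift} provides the instance. By~\eqref{eq.transfer}, $1/\cost_\eta(M)\le8\bar S(32/M)\le256/M$. The integral bound follows from~\eqref{eq.budget}.
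\end{proof}

\section{Regular strong growth setting}\label{sec.regular}

Near the optimizer of a regular instance, \fw{} is governed by the cumulative products
\[
p_{s,t}(\lambda):=\prod_{i=s}^{t-1}(1-\eta_i\lambda),\qquad p_{t,t}:=1,
\]
evaluated at $I+J$. The spectrum of $I+J$ lies in $[1,1+M]$. The Chebyshev step-sizes for this interval lie in $[0,1]$, so they are feasible for \fw.

\subsection{Upper bound}

\begin{lemma}[Contraction of a cycle]\label{lem:cycle}
Let $j\ge1$, $M\le K=4^j$, and $(\cC,f)\in\cP(M,B)$. A $j$-cycle started at $\xx$ with $\|\xx-\xx^*\|_\circ\le(24BK^{7j})^{-1}$ ends at a point $\xx'$ with $\|\xx'-\xx^*\|_\circ\le\frac12\|\xx-\xx^*\|_\circ$.
\end{lemma}

\begin{proof}
Let $m:=2^j$, number the steps of the cycle $0,\ldots,m-1$, and let $z(\lambda):=1+2(1-\lambda)/K$. The step that belongs to $c\in Z_j$ has the factor $\frac{z(\lambda)-c}{z(0)-c}$. The entries of $Z_j$ in a dyadic block $\{i2^k,\ldots,(i+1)2^k-1\}$ are the solutions of $\cT_{2^k}(z)=c'$ for one $c'\in Z_{j-k}$. The product over this block is therefore
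\[
\frac{\cT_{2^k}(z(\lambda))-c'}{\cT_{2^k}(z(0))-c'}.
\]
For $\lambda\in[1,1+K]$ we have $|z(\lambda)|\le1$. Also $\cT_{2^k}(z(0))\ge1+2\cdot4^k/K$, because $\cT_{2^k}$ is convex on $[1,\infty[$ with slope $4^k$ at $1$. On $[1,1+K]$, each block product thus has modulus at most $K$, and $|p_{0,m}|\le\frac13$. Every interval of indices is a disjoint union of at most $2j$ dyadic blocks, so $|p_{s,t}|\le\Gamma:=K^{2j}$ there for $0\le s\le t\le m$.

Let $\be_t:=\xx^{(t)}-\xx^*$. By R1,
\[
\be_t=p_{0,t}(I+J)\be_0+\sum_{s<t}\eta_s\,p_{s+1,t}(I+J)\br_s\qquad\text{with }\|\br_s\|_\circ\le B\|\be_s\|_\circ^2.
\]
If $\|\be_s\|_\circ\le2\Gamma\|\be_0\|_\circ$ for all $s<t$, the sum has norm at most $4mB\Gamma^3\|\be_0\|_\circ^2\le\frac16\|\be_0\|_\circ$, and hence $\|\be_t\|_\circ\le2\Gamma\|\be_0\|_\circ$. By induction, the bound on the sum holds for $t=m$. Thus $\|\be_m\|_\circ\le(\frac13+\frac16)\|\be_0\|_\circ$.
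\end{proof}

\begin{theorem}[Upper bound, regular instances]\label{thm:upper-reg}
Let $\eta$ be the multiscale sequence with weights $w$, let $w_j>0$, and let $1\le M\le K=4^j$. Then, for all $B\ge1$ and $\epsilon\in\,]0,1[$,
\[
N_\eta(\cP(M,B),\epsilon)\le\frac8{w_j}\Big\lceil4K\log(24BK^{7j})+\sqrt K\log_2\frac{4KB}\epsilon\Big\rceil.
\]
In particular, $\rcost_\eta(M)\le12\sqrt K/w_j$.
\end{theorem}

\begin{proof}
Consider a $(j,b)$-run in which $b$ is at least the displayed ceiling. By~\eqref{eq.safe} and R2, its constant steps end at distance at most $e^{-b/(4K)}\le(24BK^{7j})^{-1}$ from $\xx^*$. At least $\log_2(2KB/\epsilon)$ cycles follow, and by Lemma~\ref{lem:cycle} each one halves the distance. At the end of the run, \eqref{eq.safe} and R2 give $\gap(\xx)\le2KB\Delta\|\xx-\xx^*\|_\circ\le\epsilon\Delta$. Now apply~\eqref{eq.schedule}.
\end{proof}

\subsection{Lower bound}

Throughout this subsection, $M\ge256$ and $\|p\|_M:=\max_{\lambda\in[4,M/4]}|p(\lambda)|$. The first lemma shows that long steps can amplify the effect of the short steps by at most a factor of order $\sqrt M$.

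\begin{lemma}[Cumulative-product lower bound]\label{lem:product}
Let $\gamma:=8/\sqrt M$. There is a function $F\colon[0,1]\to[-5\gamma,\infty[$ with $F(\eta)\ge\gamma\log(\eta M/256)$ for $\eta>0$ such that, for every sequence and all $s\le t\le T$,
\[
(1+\gamma)\log\|p_{s,t}\|_M\ge\sum_{i=s}^{t-1}F(\eta_i)\ge-20\sqrt M\,S_T(256/M).
\]
In particular, $\|p_{s,t}\|_M\ge\exp(-20\sqrt M\,S_T(256/M))$.
\end{lemma}

\begin{proof}
Let $\kappa:=M/16$ and $\varrho:=1-\gamma\ge\frac12$. For $\zeta$ on the complex unit circle, let $\lambda(\zeta):=\kappa|1-\varrho\zeta|^2\in[4,M/4]$. Let $\mu_x$ be the Poisson probability measure on the circle with pole $x\in[0,1[$, and define
\[
F(\eta):=\int\log|1-\eta\lambda(\zeta)|\,d(\mu_\varrho+\gamma\mu_0)(\zeta).
\]
The measure has mass $1+\gamma$, which gives the first inequality of the lemma.

The polynomial $Q(\zeta):=\zeta-\eta\kappa(1-\varrho\zeta)(\zeta-\varrho)$ satisfies $|Q(\zeta)|=|1-\eta\lambda(\zeta)|$ on the circle. Moreover, $Q(\varrho)=\varrho$ and $Q(0)=\eta\kappa\varrho$. Since $\log|Q|$ is subharmonic, for $\eta>0$ we get
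\begin{equation}\label{eq.F}
F(\eta)\ge\log\varrho+\gamma\log(\eta\kappa\varrho)\ge-2\gamma+\gamma\log\frac{\eta\kappa}2\ge\gamma\log\frac{\eta M}{256}.
\end{equation}
We distinguish three ranges.
\begin{enumerate}
\item If $\eta\le2/M$, then $\eta\lambda\le\frac12$ and $\log(1-\eta\lambda)\ge-2\eta\lambda$. We have $\int\lambda\,d\mu_\varrho=\kappa(1-\varrho^2)\le2\gamma\kappa$ and $\int\lambda\,d\mu_0=\kappa(1+\varrho^2)\le2\kappa$. Hence $F(\eta)\ge-8\gamma\kappa\eta=-4\sqrt M\eta\ge-\gamma$.
\item If $2/M<\eta\le256/M$, then~\eqref{eq.F} gives $F(\eta)\ge-\gamma\log128\ge-5\gamma\ge-20\sqrt M\eta$.
\item If $\eta>256/M$, then~\eqref{eq.F} gives $F(\eta)\ge0$.
\end{enumerate}
Summing over the steps completes the proof.
\end{proof}

Lemma~\ref{lem:product} describes \fw{} only while the iterates stay where the linearization is valid. Long steps can leave this region, and the iterates might come back with their slowly decaying components erased. The next construction prevents this. Whenever a step of non-negligible size is taken far from the optimizer, the oracle excites a fresh copy of the spectrum. Only the last such event matters, so we never have to follow the nonlinear dynamics.

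\begin{lemma}[Hard regular instance]\label{lem:hard}
Let $\eta\in[0,1]^\N$ and $T\in\N_{\ge1}$. There are an instance in $\cP(M,96M^4)$ and a starting point with the following property, however the LMO breaks ties. For each $t\le T$, either $\subopt_t\ge\Delta/(12M^2)$, or there is $s\in\{1,\ldots,t\}$ with
\[
\subopt_{s-1}\ge\frac{\Delta}{12M^2}\qquad\text{and}\qquad\subopt_t\ge\frac{\Delta\|p_{s,t}\|_M^2}{10^7M^4T^8}.
\]
\end{lemma}

\begin{proof}
Set
\[
K:=\frac M4,\qquad\theta:=\frac1{4T},\qquad\xi:=\frac1{32T^{3/2}},\qquad\tau:=\frac1{16MT^2},\qquad\delta_t:=1-t\theta.
\]

\emph{Step 1: the smooth part.} We work in $\R\times(\R^{T+1})^T$ and number the blocks $\R^{T+1}$ by $0,\ldots,T-1$. Let $\uu_0$ be the first unit vector. Let $\bb_t$ be the unit vector that is supported on block $t$ and has equal positive entries there. Let $\lambda_0,\ldots,\lambda_T$ be the zeros of $\cT_{T+1}$, mapped affinely from $[-1,1]$ to $[4,K]$. Let $\Lambda$ be diagonal, with first entry $4$ and entries $\lambda_0,\ldots,\lambda_T$ on each block. Define $D:=\Lambda-\frac32I$ and
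\[
q(\uu):=\max_{\|\ww\|\le K}\Big\{\ip{\ww}{\uu}-\frac12\ip{\ww}{D^{-1}\ww}\Big\}.
\]
The maximizer $\ww$ is unique and equals $\nabla q(\uu)$. It vanishes in every coordinate in which $\uu$ vanishes, and it equals $D\uu$ if $\|\uu\|\le1$. The optimality condition $\ip{\uu-D^{-1}\ww}{\ww}\ge0$ gives $\|\nabla q(\uu)\|^2\le2Kq(\uu)$.

\emph{Step 2: the trajectory.} The \emph{bump} with center $\bc$ and height $\beta\ge0$ is $\pi(\uu):=\beta-\frac14\|\uu-\bc\|^2$. The function $\frac14\|\uu\|^2+\pi(\uu)$ is affine, with gradient $\bc/2$. We construct bumps $\pi_t$ with parameters $(\bc_t,\beta_t)$ and write $\Pi_t:=\max\{0,\pi_0,\ldots,\pi_{t-1}\}$.

Suppose that $\uu_t$ and $\Pi_t$ are given. If $\Pi_t(\uu_t)=0$, let $\pi$ be the bump with parameters $(\bc,\beta):=(\uu_t,0)$. Otherwise let $\pi$, with parameters $(\bc,\beta)$, be an earlier bump that attains $\Pi_t(\uu_t)$. In both cases $\pi\le\Pi_t$, with equality at $\uu_t$. Call $t$ a \emph{kick} if $\eta_t\ge\tau$ and $\|\uu_t\|\ge\delta_{t+1}$. Set
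\[
(\bc_t,\beta_t):=\begin{cases}(\bc+2\xi\bb_t,\ \beta+\xi^2)&\text{if $t$ is a kick},\\(\bc,\beta)&\text{otherwise},\end{cases}
\qquad\bg_t:=\nabla q(\uu_t)+\frac{\bc_t}2,
\]
and define $\uu_{t+1}$ by~\eqref{eq.traj}. Note that $\Pi_{t+1}=\Pi_t$ unless $t$ is a kick. Finally, let
\[
\phi(\uu):=q(\uu)+\tfrac14\|\uu\|^2+\Pi_T(\uu).
\]
This function is convex, because $\phi-q$ is the maximum of $\frac14\|\uu\|^2$ and of affine functions.

By induction, $\uu_t$ and $\bc_0,\ldots,\bc_{t-1}$ vanish on blocks $t,\ldots,T-1$. For a kick $t$, it follows that $\pi_t(\uu)=\pi(\uu)+\xi\ip{\bb_t}{\uu}$. Thus, kick or not, $\pi_t(\uu_s)=\pi(\uu_s)\le\Pi_t(\uu_s)$ for all $s\le t$, with equality for $s=t$. Consequently $\Pi_T(\uu_t)=\Pi_t(\uu_t)=\pi_t(\uu_t)$, which shows that $\bg_t\in\partial\phi(\uu_t)$.

\emph{Step 3: the hypotheses of Lemma~\ref{lem:lift}.} All heights are at most $T\xi^2$. For a kick $s$, the set $\{\pi_s\ge0\}$ is therefore a ball of radius at most $2\xi\sqrt T=\theta/4$, and it contains $\uu_s$. Hence
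\begin{equation}\label{eq.support}
\pi_s(\uu)\ge0\quad\Longrightarrow\quad\|\uu\|\ge\delta_{s+1}-\theta/2>1/2.
\end{equation}
So $\phi(\uu)=\frac12\ip{\uu}{(\Lambda-I)\uu}$ for $\|\uu\|<\frac12$. A subgradient of $\phi-q$ at $\uu$ is a convex combination of $\uu/2$ and of vectors $\bc_s/2$ for kicks $s$ with $\pi_s(\uu)\ge0$. Every $\bg\in\partial\phi(\uu)$ thus has the form $\nabla q(\uu)+\uu/2+\br$ with $\|\br\|\le\min\{\frac14,\frac12\|\uu\|\}$. This gives
\[
\|\bg\|\le K+\tfrac12\|\uu\|+\tfrac14,\qquad\|\uu+\bg\|^2\le8\|\uu\|^2+2\|\nabla q(\uu)\|^2\le8\|\uu\|^2+M\phi(\uu),
\]
and~\eqref{eq.H} holds. Lemma~\ref{lem:lift} yields an instance in $\cP(M,96M^4)$ with $\subopt_t\ge\Delta\|\uu_t\|^2/(3M^2)$. By~\eqref{eq.H} and induction, $\|\uu_t\|,\|\bg_t\|\le M$, so $\|\uu_{t+1}-\uu_t\|\le2M\eta_t$.

\emph{Step 4: the dynamics after the last kick.} Fix $t\le T$. If $\|\uu_t\|\ge\frac12$, the first alternative of the lemma holds, so suppose that $\|\uu_t\|<\frac12$. Let $s\in\{0,\ldots,t\}$ be the smallest index such that $\{s,\ldots,t-1\}$ contains no kick. We claim that
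\begin{equation}\label{eq.inside}
\|\uu_i\|<\delta_i-\theta/2\qquad\text{for }s\le i<t.
\end{equation}
Suppose this fails for some $i$, and let $k\ge i$ be the first index with $k=t$ or $\eta_k\ge\tau$. Then $\|\uu_k-\uu_i\|\le2MT\tau=\theta/2$, so $\|\uu_k\|\ge\delta_{i+1}\ge\frac34$. This excludes $k=t$. But then $\|\uu_k\|\ge\delta_{k+1}$ makes $k$ a kick, a contradiction.

Since $\|\uu_0\|=1$, we have $t\ge1$, and~\eqref{eq.inside} forces $s\ge1$. Thus $s-1$ is a kick. In particular $\|\uu_{s-1}\|\ge\frac12$, which gives the bound on $\subopt_{s-1}$. The component of $\uu_s$ in block $s-1$ is $-\eta_{s-1}\xi\bb_{s-1}$.

For $s\le i<t$, \eqref{eq.support} and~\eqref{eq.inside} give $\Pi_i(\uu_i)=0$ and $\|\uu_i\|<1$. Hence $\bg_i=(\Lambda-I)\uu_i$ and $\uu_{i+1}=(I-\eta_i\Lambda)\uu_i$. Keeping only block $s-1$, we find
\[
\|\uu_t\|^2\ge\frac{\tau^2\xi^2}{T+1}\sum_{k=0}^Tp_{s,t}(\lambda_k)^2.
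\]
Let $a_0,\ldots,a_T$ be the Chebyshev coefficients of $p_{s,t}$ on $[4,K]$. Gauss-Chebyshev quadrature with $T+1$ nodes is exact for $p_{s,t}^2$. Together with the Cauchy-Schwarz inequality, this gives
\[
\frac1{T+1}\sum_{k=0}^Tp_{s,t}(\lambda_k)^2=a_0^2+\frac12\sum_{k=1}^Ta_k^2\ge\frac{(\sum_k|a_k|)^2}{2T+1}\ge\frac{\|p_{s,t}\|_M^2}{3T}.
\]
The bound on $\subopt_t$ follows because $\tau^2\xi^2/(9M^2T)\ge10^{-7}M^{-4}T^{-8}$.
\end{proof}

\begin{theorem}[Lower bound, regular instances]\label{thm:lower-reg}
Let $\eta\in[0,1]^\N$, $M\ge256$, and $T\in\N_{\ge1}$. There are an instance in $\cP(M,96M^4)$ and a starting point such that, however the LMO breaks ties,
\[
\min_{t\le T}\subopt_t\ge\frac{\Delta}{10^7M^4T^8}\exp\big(-40\sqrt M\,S_T(256/M)\big).
\]
In particular,
\begin{equation}\label{eq.rcost}
\frac1{\rcost_\eta(M)}\le40\sqrt M\,\bar S(256/M)\le\frac{10240}{\sqrt M}
\qquad\text{and}\qquad
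\int_{256}^\infty\frac{dM}{\sqrt M\,\rcost_\eta(M)}\le10240.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:product} and~\ref{lem:hard} give the first bound. The class $\cP(M,96M^4)$ does not depend on $T$, so~\eqref{eq.transfer} and~\eqref{eq.budget} give~\eqref{eq.rcost}.
\end{proof}

\section{The integral test and its consequences}\label{sec.consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integral bounds in Theorems~\ref{thm:lower} and~\ref{thm:lower-reg} show that (b) and (c) each imply (a). Suppose that (a) holds. Since $\psi$ is non-decreasing, $W:=\sum_{j\ge1}1/\psi(4^{j-1})$ is finite. Let $\eta$ be the multiscale sequence with $w_j:=1/(W\psi(4^{j-1}))$. For $M\in[4^{j-1},4^j]$, Theorems~\ref{thm:upper} and~\ref{thm:upper-reg} give
\[
\cost_\eta(M)\le64\,WM\psi(M),\qquad\rcost_\eta(M)\le24\,W\sqrt M\psi(M).
\]
For known $M$, the choice $w_j=1$ gives costs at most $64M$ and $24\sqrt M$. Theorems~\ref{thm:lower} and~\ref{thm:lower-reg} match these up to constants.
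\end{proof}

Part (a) below extends to all sequences the observation of \cite{wirth2025adaptive} that no fixed $\ell$ is best. Parts (b) and (c) show that two features of that paper's framework each rule out a linear rate for all $M$.

\begin{corollary}\label{cor:limits}
Let $\eta\in[0,1]^\N$.
\begin{enumerate}
\item[(a)] There is a sequence $\eta'$ with finite costs such that $\cost_{\eta'}(M)/\cost_\eta(M)\to0$ and $\rcost_{\eta'}(M)/\rcost_\eta(M)\to0$ as $M\to\infty$.
\item[(b)] If $\eta$ is non-increasing, as in Assumption~A2 of \cite{wirth2025adaptive}, then $\cost_\eta(M)=\rcost_\eta(M)=\infty$ for all large $M$.
\item[(c)] For some $M\ge256$, there are no constants $A,\rho>0$ such that $\subopt_t\le A\Delta e^{-\rho t}$ for all $t$ and all runs of \fw{} on instances in $\cP(M,96M^4)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $j\ge6$, let $a_j:=4^j/\cost_\eta(4^{j-1})+2^j/\rcost_\eta(4^{j-1})$. The costs are non-decreasing, so the two integral bounds imply $\sum_ja_j<\infty$. Hence there are weights $w_j>0$ with $\sum_jw_j\le1$ and $a_j/w_j\to0$. Let $\eta'$ be their multiscale sequence. By Theorems~\ref{thm:upper} and~\ref{thm:upper-reg}, both ratios are at most $16a_j/w_j$ on $[4^{j-1},4^j]$.

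(b) Let $\eta_\infty:=\lim_t\eta_t$. If $\eta_\infty=0$, then $\bar S$ vanishes identically. Otherwise, $\bar S(256/M)=0$ for $M>256/\eta_\infty$. In both cases~\eqref{eq.rcost} applies.

(c) Suppose that such constants exist for every $M\ge256$. Theorem~\ref{thm:lower-reg} with $M=256$ gives $\alpha>0$ with $\sum_{t<T}\eta_t\ge2\alpha T$ for all large $T$. At least $\alpha T$ of the first $T$ steps then have size at least $\alpha$. Choose $M$ with $\alpha\log(\alpha M/256)\ge6$. For each fixed $s$, Lemma~\ref{lem:product} gives
\[
(1+\gamma)\log\|p_{s,T}\|_M\ge6\gamma T-5\gamma T-\cO(1),
\]
so $\|p_{s,T}\|_M$ grows exponentially in $T$. By assumption, there is $t_0$ such that every run on $\cP(M,96M^4)$ has $\subopt_t<\Delta/(12M^2)$ for $t\ge t_0$. Lemma~\ref{lem:hard} with $t=T\ge t_0$ therefore yields
\[
1\ge\frac{\subopt_T}{\Delta}\ge\frac{\min_{s\le t_0}\|p_{s,T}\|_M^2}{10^7M^4T^8},
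\]
which fails for large $T$.
\end{proof}

\begin{remark}[Other growth settings]
For its best iterate, the multiscale sequence with $w_j=\frac1{j(j+1)}$ retains the suboptimality rates of \cite{wirth2025adaptive} for $r\in[0,1[$, up to logarithms. The weak $(M,r)$-growth property, which the strong one implies, is~\eqref{eq.growth} with the left-hand side multiplied by $\subopt(\xx)^{1-r}$. It gives the contraction in~\eqref{eq.safe} as long as $\subopt(\xx)\ge\epsilon$ and $K\ge M\epsilon^{r-1}$. By~\eqref{eq.schedule}, one of the first $\cO(\epsilon^{r-1}\log^3\frac1\epsilon)$ iterates has $\subopt\le\epsilon$.
\end{remark}

\section{Examples}\label{sec.examples}

We first give a sufficient condition for regularity. Let $\sigma(\ba):=\max_{\xx\in\cC}\ip{\ba}{\xx}$ be the support function of $\cC$.

\begin{proposition}[Smooth instances are regular]\label{prop:regular}
Let $\nabla f$ be Lipschitz on $\cC$, let $\Delta>0$, and let $\xx^*$ be a minimizer. Suppose that $f$ is $C^3$ near $\xx^*$ and that $\sigma$ is $C^3$ near $\ba^*:=-\nabla f(\xx^*)$. Then $(\cC,f)\in\cP(M)$ for some $M$. For every such $M$, there is $B$ with $(\cC,f)\in\cP(M,B)$.
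\end{proposition}

\begin{proof}
Let $P:=\nabla^2\sigma(\ba^*)\succeq0$, $H:=\nabla^2f(\xx^*)\succeq0$, and $J:=PH$. Optimality gives $\xx^*=\nabla\sigma(\ba^*)$. Near $\xx^*$, the only LMO answer is $\vv=\nabla\sigma(-\nabla f(\xx))$, so
\[
\vv=\xx^*-J(\xx-\xx^*)+\cO(\|\xx-\xx^*\|^2).
\]
This estimate extends to all of $\cC$ by boundedness. Next, there is $L$ such that all $\xx\in\cC$ and all small $\ww$ satisfy
\[
\ip{\ba^*+\ww}{\xx}\le\sigma(\ba^*+\ww)\le\ip{\ba^*+\ww}{\xx^*}+L\|\ww\|^2.
\]
Taking $\ww=\theta(\xx-\xx^*)$ with a small fixed $\theta>0$ gives $\subopt(\xx)\ge\ip{\ba^*}{\xx^*-\xx}\ge\frac\theta2\|\xx-\xx^*\|^2$. Hence $\|\vv-\xx\|^2=\cO(\gap(\xx))$, and~\eqref{eq.growth} holds for some $M$. Since $f$ is Lipschitz on $\cC$, R1 and R2 hold in any norm, after scaling the norm and taking $B$ large. It remains to show that $J$ is diagonalizable with spectrum in $[0,M]$, since we can then declare an eigenbasis orthonormal.

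Let $R:=P^{1/2}H^{1/2}$, and let $p$ be the monic polynomial whose simple roots are the distinct nonzero eigenvalues of $R^\top R$. Then $Rp(R^\top R)=0$, so $Jp(J)=P^{1/2}Rp(R^\top R)H^{1/2}=0$. Thus $J$ is diagonalizable with nonnegative eigenvalues.

Let $J\ww=\mu\ww$ with $\mu>0$ and $\ww\ne\0$. Set $\uu:=H\ww/\mu$, so that $P\uu=\ww$ and $\ip{\uu}{\ww}>0$. For small $\tau$, consider $\xx:=\nabla\sigma(\ba^*+\tau\uu)\in\cC$. Up to $\cO(\tau^2)$, we have $\xx=\xx^*+\tau\ww$, $-\nabla f(\xx)=\ba^*-\tau\mu\uu$, and $\vv=\xx^*-\tau\mu\ww$. By homogeneity of $\sigma$, we have $\gap(\xx)=D_\sigma(-\nabla f(\xx),\ba^*+\tau\uu)$. Therefore
\[
\gap(\xx)=\tfrac12\tau^2(1+\mu)^2\ip{\uu}{\ww}+o(\tau^2),\qquad
D_f(\vv,\xx)=\tfrac12\tau^2(1+\mu)^2\mu\ip{\uu}{\ww}+o(\tau^2).
\]
Now~\eqref{eq.growth} with $\eta=1$ gives $\mu\le M/2$.
\end{proof}

\subsection{Regression and collaborative filtering}

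The experiments of \cite{wirth2025adaptive} use two problems. The first is least squares over an $\ell_p$-ball with $1<p<\infty$, where $\sigma$ is a multiple of the dual norm. Proposition~\ref{prop:regular} applies if no coordinate of $\nabla f(\xx^*)$ vanishes. For $p=2$, it suffices that $\nabla f(\xx^*)\ne\0$.

The second is matrix completion with the Huber loss over a nuclear norm ball, where $\sigma$ is a multiple of the largest singular value. Proposition~\ref{prop:regular} applies if the largest singular value of the optimal gradient is positive and simple and no observed residual at the optimizer equals $\pm1$. The optimizer then has rank one. Garber \cite{garber2023} proved linear convergence with line-search under the analogous eigenvalue gap.

\subsection{Line-search}

Regularity does not improve the worst case of line-search.

\begin{proposition}\label{prop:ls}
For every $M>3$, there are $B\ge1$, a two-dimensional instance in $\cP(M,B)$, and a non-optimal starting point from which \fw{} with exact line-search satisfies $\subopt_t\ge(1-\frac4{M+1})^t\subopt_0$ for all $t$.
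\end{proposition}

\begin{proof}
Let $K:=\frac{M-1}2>1$, $\cC:=\{(u,y):\frac{u^2}{2K}\le y\le\frac K2\}$, and $f(u,y):=\frac{u^2}2+y$. The LMO returns $(-g,\frac{g^2}{2K})$, where $g$ is the projection of $Ku$ onto $[-K,K]$. Hence $\gap(u,y)\ge u^2+\frac{g^2}{2K}\ge\frac{(u+g)^2}M$, which gives~\eqref{eq.growth}. Near $(a,b)=(0,1)$ we have $\sigma(a,-b)=\frac{Ka^2}{2b}$, so Proposition~\ref{prop:regular} applies.

For $\omega\in[0,1]$, let $s:=\frac K2+\omega(1+K)$. At a feasible point $(u,su^2)$ with $0<|u|\le1$, line-search takes the step $\eta=\frac{1+\omega}{1+K}<1$. The next iterate is
\[
\Big(-\omega u,\ \big((1-\eta)s+\eta\tfrac K2\big)u^2\Big).
\]
The quantity $(1-\eta)s+\eta\frac K2-s\omega^2$ is positive at $\omega=0$ and negative at $\omega=1$. Choose $\omega$ to be a zero, and start at $(u,su^2)$ with small $u>0$. The iterates stay on the parabola $y=su^2$, and each step multiplies $\subopt$ by $\omega^2\ge1-\eta\ge1-\frac4{M+1}$.
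\end{proof}

\section{Discussion}

Under strong $(M,1)$-growth, the superpolynomial rate of the log-adaptive step-size can be improved to a linear best-iterate rate, still without feedback. The overhead for not knowing $M$ is decided by one integral test, both for the cost $M$ of general instances and for the cost $\sqrt M$ of regular ones. Because no convergent series decays most slowly, no sequence is optimal.

The results have the following limits. The constants are not optimized, and we make no claim about practical performance. The accelerated bound of Theorem~\ref{thm:upper-reg} has an additive term of order $M$ times logarithmic factors, so it pays off only at high accuracy. The lower bounds concern Algorithm~\ref{alg:fw} with deterministic step-sizes. Their instances depend on the horizon $T$ and have dimension $\cO(T)$ or $\cO(T^2)$, so they do not determine the best cost in a fixed dimension.

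\end{document}
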